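# On-Demand Critical Alert Mining: The Optimal Trade-off between Time and Quality under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monitoring system appends alerts to a causal graph. A user may later name any time window and ask for the $k$ alerts that account for the most alerts inside it. One can mine each window from scratch, or maintain an index that answers faster. We ask how much solution quality a fast index must give up.

We determine the trade-off for polynomially bounded alert weights, assuming the randomized Strong Exponential Time Hypothesis (SETH) for the lower bound. Ignore factors polynomial in $k$ and $\log n$, where $n$ is the size of the graph. With total maintenance time $n^{1+\mu}$, $\mu>0$, and query time $n^{\nu}$, the supremum of the achievable approximation ratios is $\sigma_L$. Here $L$ is the least positive integer with $(L-1)\mu+\max\{\mu,\nu\}\ge1$. The constants come from an explicit recursion:
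$$\sigma_1=1-\tfrac1e,\qquad \sigma_2\approx0.5934,\qquad \sigma_3\approx0.5740,\qquad \sigma_L=\tfrac12+\tfrac{1+o(1)}{2L}.$$
Our index is randomized and online. With unit-cost arithmetic and sampling, it handles arbitrary depths and edge probabilities. The lower bound holds even for unweighted graphs that are known in advance.

## 1. INTRODUCTION

Zong et al. [20] introduced *critical alert mining*: given a graph of causal relations among alerts, find $k$ alerts whose repair removes the most alerts. They gave a $(1-\frac1e)$-approximation that runs in $O(k|V||E|)$ time, along with faster heuristics. In their framework the graph is maintained online, and mining is requested on demand for the subgraph induced by a time window. Each request is solved from scratch, although requests may overlap heavily.

**Live monitoring.** A dashboard displays the critical alerts of the last day and refreshes after every new alert. Consecutive windows share nearly all their data.

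**Incident analysis.** An analyst moves both ends of a window through a long history to find where an outage began. Each request should take much less time than reading the window.

Both uses call for an index. The difficulty is that the two ends of a window act differently. Advancing the left end removes candidates, while advancing the right end changes the objective, because old alerts acquire new consequences. We determine what an index can achieve, for polynomially bounded weights and up to factors polynomial in $k$ and $\log n$.

(1) For every $L$, we give an online index with ratio $\sigma_L-\varepsilon$ and amortized update time $n^{1/L}$. It answers any window, current or past, in time $\mathrm{poly}(k,\log n)$. Query time can be traded for update time.

(2) We prove that the whole trade-off is optimal under SETH. In particular, ratio $0.594$ requires essentially quadratic maintenance time or essentially linear query time. At the quality guaranteed in [20], no index is polynomially better than recomputation.

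(3) We determine the limit of nearly linear indexing. Under SETH, maintenance time $n^{1+o(1)}$ and query time $n^{1-\delta}$ allow no constant ratio above $\frac12$. With fast queries, the optimal update time for ratio $\frac12+\varepsilon$ is $n^{(2+o(1))\varepsilon}$ as $\varepsilon\to0$.

The algorithm builds a fractional solution in $L$ stages, at successively finer time scales. It spends part of the budget of an optimal alert when that alert first has consequences, and reserves the rest for later ones. The best schedule of reserves defines $\sigma_L$. The lower bound encodes satisfiability in a graph on which this schedule cannot be improved.

## 2. PROBLEM DEFINITION

**Alert graph.** Following [20], an alert graph is $G=(V,E,f_e)$. Alerts are numbered $1,\dots,|V|$ in time order. Each edge $(v,u)$ has $v<u$ and a probability $f_e(v,u)$. Let $n=|V|+|E|$. Each alert $u$ has a weight $w_u\in[1,W]$, where $W\le n^{O(1)}$. For $S\subseteq V$, set $P_f(S,u)=1$ if $u\in S$, and otherwise
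$$P_f(S,u)=1-\prod_{(v,u)\in E}\bigl(1-P_f(S,v)f_e(v,u)\bigr).$$

**Windows.** Let $\mathsf{Gain}_b(S)=\sum_{u\le b}w_uP_f(S,u)$. If $S\subseteq[a,b]$, then $P_f(S,u)=0$ for $u<a$. Hence $\mathsf{Gain}_b(S)$ is the gain of $S$ in the subgraph induced by $[a,b]$. Let $\mathsf{OPT}(a,b)$ be its maximum over $S\subseteq[a,b]$ with $|S|\le k$.

DEFINITION 1. *A $(\mu,\nu)$-index processes $G$ and $k$ in total time $n^{1+\mu}\mathrm{poly}(k,\log n)$. Given a window $[a,b]$, it returns at most $k$ of its alerts in time $n^\nu\mathrm{poly}(k,\log n)$. It has ratio $\rho$ if each answer has gain at least $\rho\,\mathsf{OPT}(a,b)$ with probability at least $\frac23$. It is online if it receives the alerts in order, each with its incoming edges, and can answer $[a,b]$ once $b$ has arrived.*

**Model.** The graph is independent of the random choices of the index, and $n$ and $W$ are known. The polynomials may depend on $\mu,\nu,\varepsilon$. For the upper bound, real arithmetic, exponentials, and Poisson or binomial draws take unit time. The lower bound is for the word RAM and uses only edge probabilities equal to 1. On such graphs our index also needs only $O(\log n)$-bit precision, because the counters of Section 3 can be replaced by flags.

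SETH is used in its randomized form: for every $\delta>0$ there is a width $w$ such that no bounded-error algorithm decides $w$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

**Thresholds.** Define
$$H_s(t)=\ln\frac1{1-s}+\frac ts-1-\ln\frac ts.$$
Given $L$ and $s$, put $t_{L+1}=s$ and $t_i=H_s(t_{i+1})$ for $i=L,\dots,1$. Let $\sigma_L$ be the least $s\in[\frac12,1-\frac1e]$ for which $t_1=1$.

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma_L$ (rounded) | 0.6321 | 0.5934 | 0.5740 | 0.5619 |

PROPOSITION 1. *The numbers $\sigma_L$ exist, exceed $\frac12$, and strictly decrease. They satisfy $\sigma_L=\frac12+\frac1{2L}+O(\frac{\log L}{L^2})$ as $L\to\infty$. For $s=\sigma_L$ we have $s=t_{L+1}<t_L<\dots<t_1=1$.*

The proof is in the appendix. Differentiation gives the identity behind both of our bounds:
$$\max_{u\in\mathbb R}\;e^{-t_i+ut_{i+1}}(1-su)=1-s,\qquad\text{attained at }u_i=\frac1s-\frac1{t_{i+1}}.\tag{1}$$

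THEOREM 1. *Fix $\mu>0$, $\nu\ge0$ and $\varepsilon>0$. Let $L$ be the least positive integer with $(L-1)\mu+\max\{\mu,\nu\}\ge1$. In the model above:*

*(1) There is an online $(\mu,\nu)$-index with ratio $\sigma_L-\varepsilon$. With probability at least $1-1/n$, it achieves this ratio on all windows simultaneously.*

*(2) Under SETH, no $(\mu,\nu)$-index has ratio $\sigma_L+\varepsilon$. This holds even if $G$ is given in advance and all weights and probabilities are 1. If $L\ge2$, it holds already for $k=2^{O((\log\log n)^3)}$.*

Sections 3 and 4 prove part (1), and Section 5 proves part (2). Throughout, $s=\sigma_L$, and we may assume $\varepsilon\le\frac1{10}$.

## 3. MINING FRAMEWORK

We reduce on-demand mining to the following problem.

**Growing coverage.** Items $1,2,\dots$ arrive in order. Each comes with the nonempty list of the sets $A_v$ that contain it. Every set receives at most $K$ items, and there are at most $M$ incidences in total. A query $(a,\beta)$ asks for at most $k$ sets, all with index $v\ge a$, that cover as many of the items $1,\dots,\beta$ as possible.

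THEOREM 2. *With $\mu,\nu,L$ as in Theorem 1, growing coverage has a deterministic online data structure with ratio $\sigma_L-2\varepsilon$, total time $M^{1+\mu}\mathrm{poly}(k,K,\log M)$, and query time $M^\nu\mathrm{poly}(k,K,\log M)$.*

We prove Theorem 2 in Section 4. Here we derive Theorem 1(1) from it, using three components.

**Sampling causes.** A *sample rooted at $u$* is generated by a branching process that starts with one particle at $u$. Independently for each edge $(v',v)$, each particle at $v$ creates a particle at $v'$ with probability $f_e(v',v)$. The sample is the set of alerts that receive a particle. Different particles have independent descendants, so the probability that the sample meets $S$ satisfies the recursion for $P_f(S,u)$. It therefore equals $P_f(S,u)$.

Let $\Lambda=Ck\varepsilon^{-2}\log n$ for a large constant $C$, and let $K=\lceil4\Lambda\rceil$. We use the rates $r=\Lambda2^{-l}$ for integers $0\le l\le\log_2(nW)$. At rate $r$, each alert $u$ is the root of a Poisson number of independent samples, with mean $rw_u$.

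Let $c_r(S,b)$ count the samples that have root at most $b$ and meet $S$. It is Poisson with mean $r\,\mathsf{Gain}_b(S)$. Thus
$$|c_r(S,b)-r\,\mathsf{Gain}_b(S)|\le\varepsilon\max\{r\,\mathsf{Gain}_b(S),\Lambda\}\tag{2}$$
fails with probability at most $2e^{-\varepsilon^2\Lambda/3}$. With probability at least $1-1/n$, it holds for all $r$, all $b$, and all $|S|\le k$. We assume this event from now on.

**Online maintenance.** We generate only part of each sample. For each rate, keep a pointer $a^*$, initially 1, and process the samples in order of their roots. Record the part of a sample that lies in $[a^*,\infty)$ as a new item, which belongs to $A_v$ for each alert $v$ in that part. Then move $a^*$ just past the latest alert that has $K$ items, if there is one. Once $a^*$ passes $u$, skip the remaining samples rooted at $u$.

To generate a recorded part, visit its alerts in decreasing order with a heap. Keep a particle counter at each alert, and make one binomial draw per incoming edge. Alerts before $a^*$ cannot affect the recorded part. Each alert is visited at most $K$ times, so the cost is $O(Kn\log n)$ per rate. Feed the items to the structure of Theorem 2, with $M=nK$.

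**On-demand mining.** Given $[a,b]$, query each rate with $(a,\beta)$, where $\beta$ is the number of its items with root at most $b$. Suppose that it returns a set $S_r$ covering $m_r$ of these items. Output the $S_r$ with the largest score
$$\frac{m_r-\varepsilon\Lambda}{(1+\varepsilon)r}.$$

Since $m_r\le c_r(S_r,b)$, inequality (2) shows that each score is at most $\mathsf{Gain}_b(S_r)$.

Now consider the rate with $\Lambda\le r\,\mathsf{OPT}(a,b)<2\Lambda$. By (2), every $v\in[a,b]$ has $c_r(\{v\},b)<K$. Hence $a^*\le a$ while roots up to $b$ are processed, and no incidence relevant to the query is lost. It follows that $m_r\ge(s-2\varepsilon)(1-\varepsilon)r\,\mathsf{OPT}(a,b)$, so this rate has score at least $(s-5\varepsilon)\mathsf{OPT}(a,b)$. Rescaling $\varepsilon$ proves Theorem 1(1). □

## 4. STAGED MINING ALGORITHM

We now prove Theorem 2. Let $\eta=\varepsilon/L$. In this section, "poly" means $\mathrm{poly}(k,K,\log M)$.

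### 4.1 Checkpoints and epochs

Put $B=\lceil(M+1)^\mu\rceil$ and $B'=\lceil(M+1)^{\max\{\mu,\nu\}}\rceil$. Define $\Delta_L=1$ and $\Delta_i=B'B^{L-1-i}$ for $0\le i<L$. Then $\Delta_i$ divides $\Delta_{i-1}$, and $\Delta_0>M$.

Let $c(\beta)$ count the incidences of the items $1,\dots,\beta$. The *level-$i$ checkpoint* of $\beta$ is the least $\beta_i\ge0$ with
$$\lfloor c(\beta_i)/\Delta_i\rfloor=\lfloor c(\beta)/\Delta_i\rfloor.$$
Thus $0=\beta_0\le\beta_1\le\dots\le\beta_L=\beta$. A checkpoint can be recognized on arrival, and $\beta_i$ determines $\beta_0,\dots,\beta_{i-1}$.

*Epoch $i$* consists of the items in $(\beta_{i-1},\beta_i]$. Let $\mathcal S_i$ contain the indices of the sets that meet this epoch. Then $|\mathcal S_i|\le\min\{M,\Delta_{i-1}\}$. There are at most $M/\Delta_i+1$ level-$i$ checkpoints.

### 4.2 One stage for all left ends

Stage $i$ chooses a vector $x_i\ge0$ supported on $\mathcal S_i\cap[a,\infty)$. The *load* of a vector $x$ on an item $p$ is $x(p)=\sum_{v:\,p\in A_v}x_v$. Define
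$$y_i(p)=x_i(p)\,\mathbf 1[p\le\beta_i],\qquad Y_i(p)=y_1(p)+\dots+y_i(p).$$

Given $x_1,\dots,x_{i-1}$ and a budget $\kappa$, call $x_i$ *stable for $a$* if $\|x_i\|_1\le\kappa$ and
$$\sum_{p\le\beta_i}e^{-Y_i(p)}\bigl(\hat x(p)-y_i(p)\bigr)\le\eta\tag{3}$$
for every $\hat x\ge0$ supported on $\mathcal S_i\cap[a,\infty)$ with $\|\hat x\|_1\le\kappa$.

PROPOSITION 2. *Suppose that $\kappa\le2k$ and that $x_1,\dots,x_{i-1}$ have supports of size poly. In time $(|\mathcal S_i|+1)\,\mathrm{poly}$, one can split the values of $a$ into poly intervals and find, for each interval, one vector that is stable throughout it. These vectors have supports of size poly.*

PROOF. We apply Frank–Wolfe steps [11] to the potential
$$\Phi(x)=\sum_{p\le\beta_i}e^{-Y_{i-1}(p)}\bigl(1-e^{-x(p)}\bigr).$$
Let $g_v=\partial\Phi/\partial x_v\ge0$. Condition (3) says that $\kappa g_v-\langle x,g\rangle\le\eta$ for every $v\in\mathcal S_i\cap[a,\infty)$.

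Start with $x=0$, and admit the members of $\mathcal S_i$ in decreasing order. After each admission, while some admitted $v$ violates the condition, replace $x$ by $(1-\gamma)x+\gamma\kappa\mathbf 1_v$. Here $\gamma=\eta/(8k^2K)$. The vector held after all $v\ge a$ have been processed is stable for $a$.

The direction $\kappa\mathbf 1_v-x$ has load at most $\kappa$ in absolute value on each item, and total absolute load at most $2\kappa K$. The second derivative of $\Phi$ along it is therefore at least $-8k^2K$. So each step increases $\Phi$ by at least $\eta^2/(16k^2K)$. Since $0\le\Phi\le2kK$, the entire sweep makes $O(k^3K^2/\eta^2)$ steps.

This bounds both the number of vectors and their supports. An admission requires one new derivative. Only a step requires a rescan of the admitted sets. The time bound follows. □

### 4.3 Algorithm Staged

**Maintenance.** At each level-$i$ checkpoint, run Proposition 2 for every budget $\kappa\le2k$ that is a multiple of $\eta$, and for every *history*. A history is a sequence $(x_1,\dots,x_{i-1})$ in which each $x_l$ was stored at $\beta_l$ for the history $(x_1,\dots,x_{l-1})$. Store all the results. If $\nu>\mu$, postpone stage $L$ to query time.

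**Query.** Given $(a,\beta)$, enumerate the budget sequences with $\sum_i\kappa_i\le k+\varepsilon$. For each, successively retrieve vectors $x_1,\dots,x_L$ that are stable for $a$. Keep the sequence that maximizes
$$Q=\sum_{p\le\beta}\bigl(1-e^{-Y_L(p)}\bigr).$$

To round $x=\sum_ix_i$, consider $k$ independent draws. Each selects $v$ with probability $x_v/(k+\varepsilon)$, and selects nothing with the remaining probability. Since $x(p)\ge Y_L(p)$, the expected coverage is at least
$$\sum_{p\le\beta}\bigl(1-e^{-Y_L(p)/(1+\varepsilon)}\bigr)\ge\frac Q{1+\varepsilon}.$$
The method of conditional expectations attains this coverage deterministically in poly time.

**Complexity.** Since $L$ is constant, there are poly histories per checkpoint. Running stage $i$ at all its checkpoints costs $M(\Delta_{i-1}/\Delta_i)\,\mathrm{poly}$. This is $M^{1+\mu}\mathrm{poly}$ for every stage that is not postponed. A postponed stage costs $B'\mathrm{poly}=M^\nu\mathrm{poly}$ per query. All other query work is poly.

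**Correctness.** We first show that, for $0\le R\le t_i$ and $y\ge0$,
$$1-e^{-y}+\frac s{t_{i+1}}e^{-y}(R-y)\ge\frac s{t_i}R.\tag{4}$$
Both sides are affine in $R$, so it suffices to check the endpoints. At $R=0$, use $s\le t_{i+1}$ and $1+y\le e^y$. At $R=t_i$, use (1) with $u=(t_i-y)/t_{i+1}$.

Let $O$ be an optimal answer, covering $\mathsf{opt}\ge1$ items. (The case $\mathsf{opt}=0$ is trivial.) For $v\in O$, define the *reserve* $R_i(v)=t_j$, where $j\ge i$ is the first epoch from $i$ onward that $A_v$ meets. If there is no such epoch, set $R_i(v)=0$. In particular, $R_{L+1}(v)=0$. Put
$$\theta_i(v)=R_i(v)-R_{i+1}(v).$$
Then $0\le R_i(v)\le t_i$, $\theta_i(v)\ge0$, and $\sum_i\theta_i(v)\le t_1=1$. Moreover, $\theta_i(v)=0$ unless $v\in\mathcal S_i$. This last property is the reason that the algorithm needs no knowledge of the future.

Round each $\sum_{v\in O}\theta_i(v)$ up to a multiple $\kappa_i$ of $\eta$. The query considers this budget sequence. For the vectors it retrieves, (3) applies with $\hat x=\sum_{v\in O}\theta_i(v)\mathbf 1_v$.

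Assign each item $p\le\beta$ covered by $O$ to one member $v\in O$ that covers it, and write $R_i[p]=R_i(v)$ and $\theta_i[p]=\theta_i(v)$. For the other items, set these numbers to zero. Since $\hat x(p)\ge\theta_i[p]$,
$$\sum_{p\le\beta_i}e^{-Y_i(p)}\bigl(\theta_i[p]-y_i(p)\bigr)\le\eta.\tag{5}$$

Fix an item $p$ in epoch $I$, and drop $p$ from the notation. Apply (4) to $R_i=\theta_i+R_{i+1}$ and $y_i$, and multiply by $e^{-Y_{i-1}}$:
$$e^{-Y_{i-1}}-e^{-Y_i}+\frac s{t_{i+1}}e^{-Y_i}(\theta_i-y_i)\ \ge\ \frac s{t_i}e^{-Y_{i-1}}R_i-\frac s{t_{i+1}}e^{-Y_i}R_{i+1}.$$
Sum over $i=I,\dots,L$. As $Y_{I-1}=0$, we obtain
$$1-e^{-Y_L}+\sum_{i\ge I}\frac s{t_{i+1}}e^{-Y_i}(\theta_i-y_i)\ge\frac s{t_I}R_I.$$

If $O$ covers $p$, then the set assigned to $p$ meets epoch $I$, so the right side is $s$. Otherwise it is zero. Sum over all items, and use (5) together with $s/t_{i+1}\le1$. This gives $Q+L\eta\ge s\cdot\mathsf{opt}$. The returned coverage is therefore at least
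$$\frac{s\cdot\mathsf{opt}-\varepsilon}{1+\varepsilon}\ge(s-2\varepsilon)\,\mathsf{opt}.$$
Theorem 2 follows. □

## 5. LOWER BOUND

We start from a form of Feige's theorem [9]. For completeness, the appendix derives it from Label Cover.

PROPOSITION 3. *For each $\eta>0$, a CNF formula can be mapped in polynomial time to a family $\mathcal F$ of subsets of a set $Z$ and an integer $k_0\le|\mathcal F|$, with the following properties. If the formula is satisfiable, some $k_0$ members cover $Z$. Otherwise, for every $\ell\ge0$, any $\ell$ members leave at least a fraction $e^{-\ell/k_0}-\eta$ of $Z$ uncovered.*

For $L=1$, this proves Theorem 1(2). Create an alert for each set, followed by $\lceil k_0/\eta\rceil$ alerts for each element. Add the membership edges, and query the whole graph with $k=k_0$.

From now on let $L\ge2$ and $\eta=\varepsilon/(4L+4)$.

### 5.1 A hard distribution

The numbers $u_i$ in (1) satisfy $0<u_i<1$ for $i<L$, and $u_L=0$. Put
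$$p_i=u_1\cdots u_{i-1},\qquad\lambda_i^*=t_i-u_it_{i+1}>0,$$
so that $p_1=1$ and $p_{L+1}=0$. Let $I\in\{1,\dots,L\}$ have the distribution $\pi$ defined by
$$\pi_{i+1}=\pi_1\,p_{i+1}\bigl(1-e^{-\lambda_i^*}\bigr),$$
where $\pi_1$ normalizes the sum. Independently, draw independent bits $\xi_l$ with $\Pr[\xi_l=1]=u_l$. Let $J$ be the least $j\ge I$ with $\xi_j=0$.

In the construction below, $I$ will be the epoch of an alert, and $J$ will be the level of its true cause.

PROPOSITION 4. *If $\lambda\in\mathbb R_{\ge0}^L$ and $\sum_ip_i\lambda_i\le1+\delta$ with $\delta\ge0$, then*
$$U(\lambda):=\mathbb E\exp\Bigl(-\sum_{i=I}^J\lambda_i\Bigr)\ge1-s-\delta.$$

PROOF. Condition on any values of $I,\xi_1,\dots,\xi_{i-1}$ for which $I\le i\le J$. The conditional expectation of $\exp(-\sum_{l=i}^J\lambda_l^*)$ is $1-s$. This follows by backward induction on $i$, since (1) gives
$$e^{-\lambda_i^*}\bigl(1-u_i+u_i(1-s)\bigr)=1-s.$$
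Consequently $U(\lambda^*)=1-s$ and $\partial_iU(\lambda^*)=-(1-s)m_i$, where
$$m_i=\mathbb E\Bigl[\mathbf 1[I\le i\le J]\exp\Bigl(-\sum_{l=I}^{i-1}\lambda_l^*\Bigr)\Bigr].$$
We have $m_1=\pi_1$ and $m_{i+1}=u_ie^{-\lambda_i^*}m_i+\pi_{i+1}$. Hence $m_i=\pi_1p_i$. Also,
$$\sum_ip_i\lambda_i^*=\sum_i(p_it_i-p_{i+1}t_{i+1})=1.$$
Convexity of $U$ now gives $U(\lambda)\ge1-s-(1-s)\pi_1\delta$. □

### 5.2 A hash that orthogonal vectors can predict

Let $\mathbb F$ be a field of prime order $q$. For $\mathbf x,\mathbf y\in\{0,1\}^{T\times D}$, define vectors $X,Y$ of $T$ polynomials by
$$X_t(r)=\sum_{d=0}^{D-1}\mathbf x_{t,d}\,r^{D-d},\qquad Y_t(r)=\sum_{d=0}^{D-1}\mathbf y_{t,d}\,r^d.$$

Let $\Omega=\mathbb F\times\mathbb F^T\times\mathbb F\times\mathbb F$. For $\omega=(r,m,\alpha,\gamma)\in\Omega$ and a polynomial $C$, define the *hash* and the *prediction*
$$h_{\mathbf y}(\omega)=\gamma+\alpha\langle m,Y(r)\rangle,\qquad\hat h_C(\omega)=\gamma+\alpha C(r).$$
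Call $C$ *admissible* if its degree is less than $2D$ and its coefficient of $r^D$ is zero. For fixed $\mathbf x$, the sets
$$\Omega_{\mathbf x,c}=\{\omega:m=X(r)+c\},\qquad c\in\mathbb F^T,$$
partition $\Omega$ into $q^T$ equal parts.

PROPOSITION 5. *(1) If $\langle\mathbf x,\mathbf y\rangle=0$ in $\mathbb F$, then for each $c$ some admissible $C$ satisfies $\hat h_C=h_{\mathbf y}$ on $\Omega_{\mathbf x,c}$.*

*(2) If $\langle\mathbf x,\mathbf y\rangle\ne0$ in $\mathbb F$, $C$ is admissible, and $\omega$ is uniform in $\Omega_{\mathbf x,c}$, then $(h_{\mathbf y},\hat h_C)$ is within total variation distance $2D/q$ of uniform on $\mathbb F^2$.*

*(3) If $\mathbf y\ne\mathbf y'$ and $\omega$ is uniform in $\Omega$, the same bound holds for $(h_{\mathbf y},h_{\mathbf y'})$.*

PROOF. The polynomial $\langle X+c,Y\rangle$ has degree less than $2D$, and its coefficient of $r^D$ is $\langle\mathbf x,\mathbf y\rangle$. For (1), take $C$ to be this polynomial.

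In (2), this polynomial differs from $C$, so the two agree at fewer than $2D$ values of $r$. On $\Omega_{\mathbf x,c}$, the coordinates $r,\alpha,\gamma$ are independent and uniform. For distinct $v,v'\in\mathbb F$, the pair $(\gamma+\alpha v,\gamma+\alpha v')$ is uniform on $\mathbb F^2$. This proves (2).

In (3), $Y(r)=Y'(r)$ for at most $D-1$ values of $r$. For any other $r$, we have $\langle m,Y(r)\rangle=\langle m,Y'(r)\rangle$ with probability $1/q$. Conclude as in (2). □

### 5.3 The alert graph

**Parameters.** By the minimality of $L$, there is a $\delta>0$ such that $\mu'=\mu+\delta$ and $\nu'=\max\{\mu,\nu\}+\delta$ satisfy
$$(L-2)\mu'+\nu'=1.$$

Take a formula with $N$ variables and $O(N)$ clauses, and obtain $(Z,\mathcal F,k_0)$ from Proposition 3. Write an assignment as $z=(z_1,\dots,z_L)$. Each of the first $L-1$ blocks has $\lfloor\mu'N/(1+\mu')\rfloor$ variables. The last block then has $\nu'N/(1+\mu')+O(1)$ variables.

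Let $\mathbf y(z_{\le l})$ be the indicator vector of the clauses not satisfied by $z_{\le l}$, followed by the bits of $z_{\le l}$. Let $\mathbf x(z_{>l})$ be the indicator vector of the clauses not satisfied by $z_{>l}$. Pad both with zeros to length $TD$, where $T=\lceil\log^2N\rceil$ and $D=O(N/T)$. Their integer inner product counts the clauses that $z$ violates. Distinct prefixes of the same length have distinct vectors $\mathbf y$.

Choose a prime $q\in[N^2,2N^2]$ and sets $\Gamma_l\subseteq\mathbb F$ of size $\lfloor u_lq\rfloor$. In particular, $\Gamma_L=\emptyset$. Put
$$G_j=\Bigl\lceil\frac{p_j-p_{j+1}}\eta\Bigr\rceil,\qquad k=k_0q^T\sum_{j=1}^LG_j.$$

**Points.** A *point* is a tuple $\omega=(\iota,\omega_1,\dots,\omega_L,g_1,\dots,g_L)$ with $\iota\in\mathbb F$, $\omega_l\in\Omega$ and $g_l\in\{1,\dots,G_l\}$. Fix a function $I(\omega)$ of $\iota$ whose distribution is within $O(1/q)$ of $\pi$. Let $\mathcal U$ be the set of pairs $(\zeta,\omega)$ with $\zeta\in Z$ and $\omega$ a point. Then $|\mathcal U|=2^{O(\log^3N)}$. Since $L\ge2$, we also have $k=o(|\mathcal U|)$.

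**Symptoms.** For each $(\zeta,\omega)\in\mathcal U$ and each assignment $z_{<I}$ to the first $I(\omega)-1$ blocks, create a *symptom* alert $(\zeta,\omega,z_{<I})$.

**Sources.** Create a *source* alert of level $j\in\{1,\dots,L\}$ for each choice of

- an assignment to all blocks except block $j$;
- a vector $c\in\mathbb F^T$ and an admissible polynomial $C$;
- an integer $g\in\{1,\dots,G_j\}$ and a set $F\in\mathcal F$.

The *cell* of this source consists of the points with $\omega_j\in\Omega_{\mathbf x(z_{>j}),c}$ and $g_j=g$. It contains a fraction $1/(q^TG_j)$ of all points. On the cell, define the bits
$$\xi'_l=\mathbf 1[h_{\mathbf y(z_{\le l})}(\omega_l)\in\Gamma_l]\quad(l<j),\qquad\xi'_j=\mathbf 1[\hat h_C(\omega_j)\in\Gamma_j].$$
The *region* of the source consists of the points of its cell with
$$I\le j,\qquad\xi'_I=\dots=\xi'_{j-1}=1,\qquad\xi'_j=0.$$
The source has an edge to $(\zeta,\omega,z_{<I(\omega)})$ whenever $\zeta\in F$ and $\omega$ lies in its region. All weights and edge probabilities are 1.

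**Windows.** Order the assignments $\tau=(\tau_1,\dots,\tau_{L-1})$ lexicographically. List the sources first, sorted by the last $\tau$ that extends their prefix $z_{<j}$. Then list the symptoms, sorted by the first $\tau$ that extends their prefix $z_{<I}$. All edges point forward. With one metric per alert and one dependency rule per edge, this is an alert graph in the sense of [20].

Window $\tau$ consists of the sources with $z_{<j}\ge\tau_{<j}$ and the symptoms with $z_{<I}\le\tau_{<I}$. It is an interval of the list.

For a source in this window, its *agreement index* is the largest $i\le j$ with $z_{<i}=\tau_{<i}$. Such a source has $z_{<I}\ge\tau_{<I}$ for every $I\le j$. Its children in the window are therefore exactly those with $I(\omega)\le i$. All of them have the form $(\zeta,\omega,\tau_{<I(\omega)})$. We identify these symptoms with $\mathcal U$. The gain of any answer is then within $k$ of the number of members of $\mathcal U$ that its sources cover.

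Finally, define the true bits of the window by $\xi_l=\mathbf 1[h_{\mathbf y(\tau_{\le l})}(\omega_l)\in\Gamma_l]$ for $l<L$, and $\xi_L=0$. Define $J$ from $I$ and $\xi$ as before. For a uniform point, the distribution of $(I,\xi)$ is within $o(1)$ of the one in Section 5.1.

### 5.4 Analysis

**Satisfiable formulas.** Let $z$ be a satisfying assignment, and take $\tau=z_{<L}$. For each $j$, $c$ and $g$, and each of the $k_0$ sets $F$ in a cover of $Z$, select one source whose assignment agrees with $z$. Use the polynomial $C$ from Proposition 5(1), or any admissible $C$ if $j=L$.

These $k$ sources lie in window $\tau$, and their bits equal the true bits on their cells. For each $F$, the selected regions of level $j$ partition the points with $J=j$. Thus all of $\mathcal U$ is covered.

**Unsatisfiable formulas.** Fix a window $\tau$ and a source in it, of level $j$ and agreement index $i$. Condition a uniform point on lying in the cell of this source. The coordinates $\iota,\omega_1,\dots,\omega_L$ remain independent, and the bits behave as follows.

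- For $l<i$, we have $\xi'_l=\xi_l$.
- For $i\le l<j$, the prefixes $z_{\le l}$ and $\tau_{\le l}$ differ. By Proposition 5(3), $(\xi_l,\xi'_l)$ is within $o(1)$ of two independent bits with mean $u_l$.
- For $l=j<L$, the same holds by Proposition 5(2), because $(\tau_{\le j},z_{>j})$ violates between 1 and $q-1$ clauses. For $l=j=L$, both bits are zero.

The pair $(I,\xi)$ has a constant number of values, each with probability bounded away from zero. Hence
$$\Pr[\omega\text{ is in the region and }I\le i\mid I,\xi]=\frac1{q^TG_j}\Bigl(\mathbf 1[I\le i\le J]\,\frac{p_j-p_{j+1}}{p_i}+o(1)\Bigr),\tag{6}$$
uniformly over sources and windows.

Now select at most $k$ sources in the window, of which $k_i$ have agreement index $i$. Let $\ell(\omega)$ count the selected sources for which the event in (6) occurs. Put $\lambda_i=\eta k_i/(k_0q^Tp_i)$. Since $(p_j-p_{j+1})/G_j\le\eta$, summing (6) gives
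$$\mathbb E[\ell/k_0\mid I,\xi]\le\sum_{i=I}^J\lambda_i+o(1).$$
Moreover,
$$\sum_ip_i\lambda_i\le\eta\sum_jG_j\le1+L\eta.$$

For fixed $\omega$, the covered part of $Z\times\{\omega\}$ is a union of at most $\ell(\omega)$ members of $\mathcal F$. Apply Proposition 3, then Jensen's inequality conditional on $(I,\xi)$, and then Proposition 4. The uncovered fraction of $\mathcal U$ is at least
$$\mathbb E\,e^{-\ell/k_0}-\eta\ \ge\ U(\lambda)-\eta-o(1)\ \ge\ 1-s-\frac\varepsilon4-o(1).$$
For large $N$, every answer in every window $\tau$ therefore has gain below $(s+\varepsilon/2)|\mathcal U|$.

**Running time.** Suppose that a $(\mu,\nu)$-index has ratio $s+\varepsilon$. Build it, query every window $\tau$, and accept if some answer has gain at least $(s+\varepsilon/2)|\mathcal U|$. Each gain can be computed in time $2^{o(N)}$. This procedure never accepts an unsatisfiable formula. It accepts a satisfiable formula with probability at least $\frac23$.

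Let $n_0=2^{N/(1+\mu')}$. There are at most $q^{2D}=2^{O(N/\log N)}$ admissible polynomials, and every block has at least $\mu'\log_2n_0-O(1)$ variables. The graph therefore has size $n=n_0^{1+o(1)}$ and can be built in time $n_0^{1+o(1)}$. In particular, $k=2^{O((\log\log n)^3)}$. There are $O(n_0^{1+\mu'-\nu'})$ windows. The total time is
$$n_0^{1+\mu+o(1)}+n_0^{1+\mu'-\nu'+\nu+o(1)}\le2^{(1-\delta/(1+\mu'))N+o(N)}.$$

The sparsification lemma [12] states that, for any fixed $w$ and $\gamma>0$, a $w$-CNF formula can be written in time $2^{\gamma N}\mathrm{poly}(N)$ as a disjunction of at most $2^{\gamma N}$ $w$-CNF formulas with $O(N)$ clauses each. Take $\gamma=\delta/(2+2\mu')$, and run the procedure on each of them. The saving in the exponent does not depend on $w$, which contradicts SETH. This proves Theorem 1(2). □

## 6. RELATED WORK

**Alert mining and influence maximization.** The objective and the on-demand framework are from [20], which treats each window as a separate instance. Reverse sampling is due to Borgs et al. [5]. Seddighin [17] and Zhang [19] recently removed the budget factor from the running time of static influence maximization. Section 3 adapts reverse sampling to the recursion $P_f$. It also draws on Cohen's bounded sketches [7] and on Peng's independent sampling of roots [15].

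Peng obtains ratio $1-\frac1e-\varepsilon$ for networks that only grow. He also shows that, under SETH, arbitrary network updates rule out every constant ratio with truly sublinear update time. Time windows lie between these two models. Wang et al. [18] obtain ratios of at most $\frac12$ for sliding windows over streams of social actions.

**Dynamic submodular maximization.** For a fixed objective, Epasto et al. [8] give constant ratios below $\frac12$ on sliding windows. Lattanzi et al. [13] and Monemizadeh [14] obtain $\frac12-\varepsilon$ under arbitrary insertions and deletions.

The closest lower bounds are those of Chen and Peng [6]. They show that ratio $\frac12+\varepsilon$ needs $n^{\tilde\Omega(\varepsilon)}/k^3$ value queries per update, and that ratio $0.584$ needs $\Omega(n/k^3)$, for sufficiently large $k$. These bounds use a hidden objective and deletions that do not follow arrival order, so they do not apply to alert windows. Indeed, our index exceeds $0.584$ with update time $\sqrt n\,\mathrm{poly}(k,\log n)$.

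Our tree of windows follows their tree of updates, and our nested regions follow the coverage construction of Feldman et al. [10]. The reserve schedule and its matching distribution of epochs account for the growth of the objective. Nested rebuilding goes back to Bentley and Saxe [4].

**Fine-grained hardness of approximation.** Abboud, Rubinstein and Williams [2] introduced distributed PCPs, building on the polynomial protocol for inner products of Aaronson and Wigderson [1]. Proposition 5 is in this tradition. Its additional feature is that the correct predictions partition the whole space. This lets the reduction reach the threshold of the algorithm without losing a constant factor.

## 7. CONCLUSION

For polynomially bounded weights, and assuming SETH, we have determined the best approximation ratio for on-demand critical alert mining at every maintenance exponent $\mu>0$ and query exponent $\nu\ge0$. Knowing future alerts does not improve this ratio.

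The result concerns exponents of $n$. Our update bound is amortized, and the degree of its polynomial in $k$ grows with $L$. Reducing that dependence remains open. So does the complexity for a bounded number of performance metrics, which our lower bound does not cover.

## Appendix: Proofs

**Proof of Proposition 1.** Put $\rho=(1-s)/s$ and $\phi(x)=x-1-\ln x\ge0$. Direct substitution gives
$$H_s(t)=t+\phi(\rho t).$$

At $s=\frac12$, the map $H_s$ is increasing on $[\frac12,1]$ and fixes 1, so $t_1<1$. At $s=1-\frac1e$, we have $t_1\ge t_L=1$. By continuity, $\sigma_L$ exists and exceeds $\frac12$.

For $s=\sigma_L$ we have $\rho<1$, so $H_s(t)>t$ for $0<t\le1$. This gives the strict ordering of the $t_i$. It also gives $H_s(1)>1$, so $\sigma_{L+1}<\sigma_L$ by the intermediate value theorem.

For the asymptotics, let $d_i=1-\rho t_i\in(0,s]$. Then $d_{L+1}=s$ and
$$d_i=d_{i+1}-\rho\,\phi(1-d_{i+1}).$$
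On $(0,1-\frac1e]$, we have $d^2/2\le\phi(1-d)\le d^2$ and $\phi(1-d)=d^2/2+O(d^3)$. Therefore
$$\frac14\le\frac1{d_i}-\frac1{d_{i+1}}=\frac\rho2+O(d_{i+1}).$$
The lower bound gives $d_i=O(1/(L+2-i))$, and hence $\rho=1-d_1=1-O(1/L)$. Summing the increments gives $1/d_1=L/2+O(\log L)$. The claim follows from $s=1/(2-d_1)$. □

**Proof of Proposition 3.** We use the Label Cover theorem [3, 16], in the regular form of [9]. For every $\gamma>0$, a formula can be mapped in polynomial time to a biregular bipartite graph with constant-size label sets and, for each edge $e$, a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\gamma$ of the edges.

Let $k_0$ be the number of left vertices. An element of $Z$ consists of a right vertex $v$, a sequence $e_1,\dots,e_h$ of edges at $v$ (with repetition allowed), and a map $g$ from right labels to $\{1,\dots,h\}$. The family $\mathcal F$ has a set for each left vertex $w$ and label $a$. This set contains the element if, for some $i$, the edge $e_i$ has left end $w$ and $g(\pi_{e_i}(a))=i$. A satisfying labeling gives a cover by $k_0$ sets: take $i$ to be the image under $g$ of the label of $v$.

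Suppose that the formula is unsatisfiable, and select $\ell$ sets. They give each left vertex a list of labels, of average size at most $\lambda=\ell/k_0$. We may assume $\lambda\le\ln(1/\eta)$, since otherwise the claim is trivial.

For a uniform element, let $P_i$ be the image under $\pi_{e_i}$ of the list at the left end of $e_i$. If the $P_i$ are pairwise disjoint, the probability over $g$ that the element is uncovered is $(1-1/h)^{\sum_i|P_i|}$. By regularity and Jensen's inequality, the uncovered fraction is at least
$$(1-1/h)^{h\lambda}-h^2\Pr[P_1\cap P_2\ne\emptyset].$$

Label each left vertex with a random member of its list. Independently, label each right vertex by choosing a random incident edge and projecting a random member of the list at its left end. Use arbitrary labels for empty lists. For any $R\ge1$, Markov's inequality shows that this labeling satisfies an expected fraction of at least
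$$\frac{\Pr[P_1\cap P_2\ne\emptyset]-2\lambda/R}{R^2}$$
of the edges. Hence $\Pr[P_1\cap P_2\ne\emptyset]\le2\lambda/R+R^2\gamma$. Choose $h$ large, then $R$ large, and then $\gamma$ small, all depending only on $\eta$. The uncovered fraction is then at least $e^{-\lambda}-\eta$. □
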